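# Adjusting the Leverage Scores of the Observations: Smoothed Matrix Completion under Any Fixed Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Row and column weighting completes coherent matrices when the leverage scores can be aligned with the sampling probabilities. For a general sampling distribution, the efficient methods known to us assume bounded entries and need a sample size polynomial in $1/\delta$ to reach accuracy $\delta$. We remove both restrictions for slightly perturbed factors. Let $M=UV^T$ be $n\times n$ of rank $k$. The factor $V$ is arbitrary, and the rows of $U$ are arbitrary vectors plus independent Gaussian perturbations of relative size $\sigma$. The sampling distribution may depend on everything except the perturbations. Then $O\big(\frac{kn}{\sigma\epsilon}\log\frac2{\epsilon\delta}\big)$ samples suffice to predict a fresh entry in polynomial time, with probability $1-\epsilon$, to accuracy $\delta$ relative to the factor norms.

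If the unperturbed factors have bounded rows and $V$ is also perturbed, by an amount $\varsigma$, we recover the whole matrix to any precision with probability $0.9$. This holds for every fixed mask with conductance $\epsilon$ and minimum degree $\mathrm{poly}(k,1/\sigma,1/\epsilon,\log(n/\varsigma))$. Worst-case factors remain open.

## 1 Introduction

Matrix completion is used in collaborative filtering and sensor localization, where the observations are far from uniform. Users rate items close to their tastes, and sensors measure distances to their neighbors. The sampling depends on the unknown factors, and many entries have no chance of being observed.

Let $M=UV^T$ be an $n_1\times n_2$ matrix of rank at most $k$, and let $n=n_1+n_2$. Under uniform sampling, nuclear norm minimization recovers a matrix of coherence $\mu$ [2], and $O(\mu kn\log n)$ entries are now known to suffice [3, 4]. Without incoherence, one can still recover 99% of the rows and columns [5].

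Chen et al. [6] allow non-uniform sampling, provided that the probability of each entry dominates the sum of its row and column leverage scores. Wang, Zhang and Zhang [1] compute diagonal weights that flatten these scores, and they leave non-uniform sampling as their main open problem. Alignment requires a lower bound on the probability of every entry. So does the semi-random model [7].

Less is known when most entries have probability zero. Nuclear norm minimization succeeds on near-Ramanujan masks under strong incoherence [8]. A generic matrix is uniquely determined by any $O(k^3)$-connected mask [9], but that result gives no efficient algorithm, and completion is hard in the worst case [10]. Max-norm methods work under any distribution [11, 12]. They assume bounded entries, and their sample size is polynomial in $1/\delta$, which rules out high precision.

We study arbitrary sampling through smoothed analysis [13]. An adversary chooses the factors and the sampling together, and the factors are then perturbed. Our contributions are as follows.

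- **High precision under any distribution** (Theorem 5, Corollary 6). The rows of $U$ must be independent and satisfy a non-degeneracy condition, which a small perturbation ensures. Nothing is assumed about $V$ or about coherence. For square matrices and constant $\sigma$, the sample size is optimal up to the factor $\log\frac2{\epsilon\delta}$.
- **Arbitrary populations** (Corollary 7). No perturbation is needed if the rows are drawn independently from a fixed low-rank matrix. The sample size is then governed by the weighted coherence studied in [1].
- **Recovery of the whole matrix** (Theorems 8 and 9). If both factors are perturbed and there is no noise, polylogarithmic degree and inverse polylogarithmic conductance suffice, up to polynomial factors in $k/\sigma$. The mask may be designed with full knowledge of the unperturbed factors.

To our knowledge, no earlier polynomial-time algorithm has these guarantees.

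The method learns a full positive definite weight matrix and uses it to lower the leverage scores of the *observations*. It normalizes each row as in Tyler's estimator [14], its incomplete-data version [15], and Forster's transform [16]. The analysis compares a determinant with a trace, as in rescaling algorithms for linear programming [17]. Full recovery also uses the sampling argument of [18] and the idea of stitching local subspaces from affine rigidity [19].

Section 2 gives notation, and Section 3 the data model. Section 4 computes the weight matrix, Section 5 recovers the whole matrix, and Section 6 gives two extensions. The main proofs are in the appendix.

## 2 Notation and Preliminaries

The rows of $U$ and $V$ are $u_i,v_j\in\mathbb R^k$, and $U_B$ is the submatrix with rows in $B$. We write $\mathbf e_j$ for a standard basis vector, $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_k$ for the $k$-th singular value, and $A^+$ for the pseudoinverse. Let $\|x\|_A^2=x^TAx$. Vectors and matrices indexed by a subset are padded with zeros. Running times count arithmetic operations and singular value decompositions.

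A mask $\Omega$ is a bipartite graph on the rows and columns. The volume of a vertex set is the sum of its degrees. The mask has *conductance* $\epsilon$ if every set of volume $x\le|\Omega|$ has at least $\epsilon x$ outgoing edges.

The leverage score $\mu_l(P)$ is the $l$-th diagonal entry of the projector onto the column space of $P$.

**Lemma 1** ([18]). *For every $P$ of rank $k$ and every $\tau>0$, there is a diagonal matrix $0\preceq R\preceq I$ with $\max_l\mu_l(RP)\le\tau$ and at most $k/\tau$ diagonal entries different from one.*

For $K\succeq0$ and $\theta>0$, let $Q=(K+\theta I)^{-1}$. The *ridge leverage scores* of $K$ and their sum are
$$\ell_j=1-\theta Q_{jj},\qquad d(K)=\sum_j\ell_j=\operatorname{tr}(KQ).$$
Put $x_j=Q\mathbf e_j/Q_{jj}$. The *leave-one-out prediction* of the $j$-th coordinate of a vector $y$ is $\hat y_j=\langle\mathbf e_j-x_j,y\rangle$. It does not involve $y_j$.

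**Lemma 2.**

1. *At most $2d(K)$ scores exceed $1/2$. Passing to a principal submatrix does not increase $d(K)$.*
2. *If $\ell_j\le1/2$, then $\|\mathbf e_j-x_j\|\le1$ and $x_j^TKx_j\le\theta$.*
3. *For every $y$, $\sum_{j:\ell_j\le1/2}(y_j-\hat y_j)^2\le4\theta\,y^TQy$.*

*Proof.* Part 1 follows from $\ell_j\ge0$ and eigenvalue interlacing. For part 2, note that $x_j^TKx_j+\theta\|x_j\|^2=1/Q_{jj}\le2\theta$ and $\|x_j\|^2=1+\|\mathbf e_j-x_j\|^2$. For part 3, use $y_j-\hat y_j=(Qy)_j/Q_{jj}$ and $Q^2\preceq Q/\theta$. ∎

## 3 The Data Model

Let $\bar u=u/\|u\|$, with $\bar 0=0$. A random vector $u\in\mathbb R^k$ is **$\Lambda$-spread** if
$$\mathbb E\|A\bar u\|\ge\operatorname{tr}(A)/\Lambda\qquad\text{for every }A\succeq0.$$
Necessarily $\Lambda\ge k$. The condition concerns only the direction of $u$, so the row norms, and hence the coherence, are unrestricted.

**Assumption A.** We observe entries of $Y=UV^T+E$, where $V$ is fixed. The pairs $(u_i,E_i)$ of rows of $U$ and $E$ are independent across $i$, and each $u_i$ is $\Lambda$-spread.

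The laws of the $u_i$ may all differ, and $E_i$ may depend on $u_i$.

**Lemma 3.**

1. *Let $u=u^0+\sigma r\xi/\sqrt k$, where $\xi$ is standard Gaussian, $0<\sigma\le1$, and $r\ge\|u^0\|$ is positive. Then $u$ is $(80k/\sigma)$-spread.*
2. *If $\mathbb E\,\bar u\bar u^T\succeq I/\Lambda$, then $u$ is $\Lambda$-spread.*

*Proof.* For part 1, take $r=1$. The inequalities of Anderson and Paley–Zygmund give
$$\Pr\big(\|Au\|\ge\sigma\|A\|_F/(2\sqrt k)\big)\ge\Pr\big(\|A\xi\|\ge\|A\|_F/2\big)\ge3/16 .$$
Markov's inequality gives $\Pr(\|u\|>5)\le1/16$. Hence $\mathbb E\|A\bar u\|\ge\sigma\|A\|_F/(80\sqrt k)\ge\sigma\operatorname{tr}(A)/(80k)$. Part 2 follows from $\|A\bar u\|\ge\bar u^TA\bar u$. ∎

Any fixed linear map of the $u_i$ can be absorbed into $V$. So part 2 gives $\Lambda=k$ for the multivariate $t$ factors used in the experiments of [1].

## 4 Computing the Weight Matrix

### 4.1 Algorithm Description

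Let $S_i$ have one row $\mathbf e_j^T$ for each sample $(i,j)$, including repetitions. Let $y_i$ list the corresponding observed values. We visit each row once.

> **Algorithm 1: Weighting.** Input: the samples, $\Lambda$ and $\theta$.
>
> Set $H_0=I_{n_2}$. For $i=1,\dots,n_1$, compute
> $$K_i=S_iH_{i-1}^{-1}S_i^T,\qquad Q_i=(K_i+\theta I)^{-1},\qquad g_i=\frac{Q_iy_i}{\sqrt{y_i^TQ_iy_i}},$$
> $$H_i=H_{i-1}+S_i^T\Big(\frac{Q_i}{16\Lambda}-\frac{g_ig_i^T}{2}\Big)S_i .$$
> If $y_i=0$, take $g_i=0$. Rows without samples leave $H$ unchanged.
>
> **To predict $(i,j)$:** append $\mathbf e_j^T$ to $S_i$ and recompute $K_i$. Abstain if the new index has ridge leverage score above $1/2$. Otherwise return its leave-one-out prediction $\hat Y_{ij}$.

The update raises the weight slightly in every observed direction and lowers it sharply in one direction determined by the data. On the column space of $V$, the decrease wins in expectation. In the determinant, the increase wins whenever the row has large total leverage.

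### 4.2 Analysis

Throughout, a ratio with denominator $\|u_i\|^2$ is read as zero if $u_i=0$.

**Theorem 4.** *Fix any $m$ sample locations. For all data, $H_i\succ0$ and*
$$\sum_id(K_i)\le16\Lambda\Big(n_1+n_2\log_2\Big(1+\frac{m}{16\Lambda n_2\theta}\Big)\Big).\tag{1}$$
*Under Assumption A,*
$$\mathbb E\sum_i\frac{4\theta\,y_i^TQ_iy_i}{\|u_i\|^2}\le128\Lambda\theta\|V\|_F^2+40\Lambda^2\,\mathbb E\sum_i\frac{\|S_iE_i\|^2}{\|u_i\|^2}.\tag{2}$$
*If also $E=0$, then $\operatorname{tr}(V^TH_iV)$ is a nonnegative supermartingale.*

Now let $\pi$ be any fixed distribution on the entries. It may depend on $V$ and on the laws of the rows. Draw $m$ training locations and a test location $(i,j)$ from $\pi$, independently of each other and of $Y$. Put $\nu^2=\|V\|_F^2/n_2$.

**Theorem 5.** *Let Assumption A hold, let $\eta>0$, and set $\theta=\eta(m+1)/(16\Lambda n_2)$. Then*
$$\Pr(\text{abstain})\le\frac{32\Lambda}{m}\big(n_1+n_2\log_2(1+1/\eta)\big),$$
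$$\mathbb E\Big[\mathbf 1_{\text{predict}}\frac{(\hat Y_{ij}-Y_{ij})^2}{\|u_i\|^2}\Big]\le8\eta\nu^2+40\Lambda^2\,\mathbb E\frac{E_{ij}^2}{\|u_i\|^2}.$$

The noise amplification does not depend on the dimensions. Taking $\eta=\epsilon\delta^2/16$ and applying Markov's inequality gives the noiseless guarantee.

**Corollary 6.** *Let Assumption A hold with $E=0$, and let $\epsilon,\delta\in(0,1)$. If*
$$m\ge\frac{64\Lambda}{\epsilon}\Big(n_1+n_2\log_2\frac{17}{\epsilon\delta^2}\Big),$$
*then with probability at least $1-\epsilon$ the algorithm predicts and $|\hat Y_{ij}-M_{ij}|\le\delta\|u_i\|\nu$.*

**Remark.** For small $\epsilon$ and $\delta$, order $kn_1/\epsilon$ samples are necessary. Let $U$ be standard Gaussian and let $V$ contain $I_k$, so that $kn_1$ entries of $M$ are independent. Spread mass $4\epsilon$ uniformly over these entries and put the rest on one of them. If $kn_1\ge3$ and $m\le kn_1/(16\epsilon)$, the test entry is unseen with probability at least $2\epsilon$.

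**Corollary 7.** *Let $P$ be any $n_0\times n_2$ matrix of rank $k$ with no zero row. Let the rows of $M$ be independent uniform draws from the rows of $P$.*

1. *For every positive diagonal $R$, Assumption A holds with $\Lambda=n_0\max_l\mu_l(RP)$.*
2. *For every $P$ and $\pi$, $O\big(kn\epsilon^{-2}\log\frac{2k}{\epsilon\delta}\big)$ samples give error at most $\delta\|P\|_F/\sqrt{n_0n_2}$ with probability at least $1-2\epsilon$.*

In part 1, $\Lambda/k$ is the row coherence after weighting, which [1] seeks to reduce. Algorithm 1 needs only an upper bound on this number and never computes $R$.

## 5 Recovering the Whole Matrix

### 5.1 Guarantees

Theorem 5 says nothing about entries outside the support of $\pi$. To recover them, we also use a small amount of randomness in $V$.

**Assumption B.** There is no noise. The $n$ vectors $u_i,v_j$ are independent, and each $u_i$ is $\Lambda$-spread. For some $\kappa\ge1$, each of these vectors $x$ satisfies $\mathbb E\|x\|\le\kappa$, and $\Pr(|\langle w,x\rangle|\le z)\le\kappa z$ for all unit $w$ and all $z>0$.

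The main example is
$$u_i=u_i^0+\sigma\xi_i/\sqrt k,\qquad v_j=v_j^0+\varsigma\zeta_j/\sqrt k .$$
Here $u_i^0,v_j^0$ are arbitrary points of the unit ball, $\xi_i,\zeta_j$ are independent standard Gaussians, and $\sigma,\varsigma\le1$. We may take $\Lambda=80k/\sigma$ and $\kappa=2\sqrt k/\min(\sigma,\varsigma)$. Only $\log\kappa$ enters our bounds.

Let $N=100n\kappa$. The algorithms are given $k,\Lambda,\kappa$ and $\epsilon$, and $C$ denotes an absolute constant.

**Theorem 8.** *Let Assumption B hold, and let $\epsilon,\delta\in(0,1)$. Let $\Omega$ be any fixed mask with minimum degree*
$$D\ge C\Lambda^2\epsilon^{-4}\big(\log(1/\delta)+k\log N+\epsilon^{-1}\log^2N\big)^4 .$$
*Algorithm 2 runs in polynomial time, and with probability at least $0.95$ the following hold.*

1. *Every entry that it outputs has error at most $\delta$.*
2. *There is a partition of the vertices, with fewer than $\epsilon|\Omega|$ edges between parts, such that it outputs every entry whose row and column lie in the same part.*
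3. *If $\Omega$ has conductance $\epsilon$, it outputs every entry.*

In the last case, the dependence on $\delta$ can be removed.

**Theorem 9.** *Let Assumption B hold. Let $\Omega$ be any fixed mask with conductance $\epsilon\in(0,1)$ and minimum degree*
$$D\ge C\Lambda^2\epsilon^{-4}\big(k\log N+\epsilon^{-1}\log^2N\big)^4 .$$
*With probability at least $0.9$, Algorithm 2 followed by Gauss–Newton iterations on the same observations converges quadratically to $M$.*

### 5.2 Algorithm Description

Algorithm 1 finds linear relations among the columns observed in a row, but it need not find all of them. So it does not directly give a rank-$k$ factorization.

The additional idea is as follows. Suppose several rows each express the same $v_j$ through their own observed columns. Since $v_j$ is random, it is unlikely to be the only vector that they can be certified to express in common. For most $j$, they can do so for all of $\mathbb R^k$. This produces virtual columns on those rows, which reveal the local column space of $U$.

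For large absolute constants $C_1\ll C_2$ and $C_3$, set
$$T=\lceil5\epsilon^{-1}\ln N\rceil,\quad t=N^{-C_1k},\quad\delta_*=N^{-C_2(k+T)},\quad\delta_0=\delta\delta_*,\quad\delta_1=\delta_0/t^2,$$
$$L=\lceil\log_2(N/\delta_0)\rceil,\quad\epsilon_0=\epsilon/C_3,\quad s=\lceil\Lambda L/\epsilon_0^2\rceil,\quad\alpha=\frac{\epsilon_0}{sL},\quad\Delta=s^2L .$$
The degree assumption gives $D\ge\Delta L$.

A row or column is in *class* $p$ if its degree lies in $[2^p,2^{p+1})$. Arrange each column class as the leaves of a balanced binary tree. For each row, take the maximal nodes in which it has at most $\Delta$ observed columns. The nonempty sets of observed columns in these nodes are the *chunks* of the row.

Suppose we have a list of *representations* $(j,S,c)$, where $c\in\mathbb R^S$ and $V^Tc\approx v_j$. Define
$$G=I+\delta_0^{-2}\sum(c-c')(c-c')^T,$$
summing over pairs of representations of the same $j$. For $r$ representations of one $j$, with supports $S^1,\dots,S^r$, define the ellipsoid
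$$\mathcal E=\Big\{(x_1,\dots,x_r)\in\prod_l\mathbb R^{S^l}:\ \sum_l\|x_l\|^2+\delta_0^{-2}\sum_l\|x_l-x_1\|_{G^{-1}}^2\le1\Big\}.\tag{3}$$

> **Algorithm 2: Weighting and Stitching.**
>
> **Step 1 (representations).** At each tree node, run Algorithm 1 with $\theta=\delta_0^2$ on the chunks of that node. Independently, make each column an *anchor* with probability $\alpha$.
>
> For an edge $(i,j)$ with $j$ not an anchor, let $S$ be the set of anchors in its chunk. Restrict the chunk's matrix $K_i$ to $S\cup\{j\}$. If $|S|\le s$ and $\ell_j\le1/2$, keep the edge and record $(j,S,\mathbf e_j-x_j)$. Form $G$ separately for each column class.
>
> **Step 2 (local subspaces).** Let $\mathcal R_j$ be the set of rows with a kept edge to $j$. Discard $j$ if $|\mathcal R_j|\le2k$. Otherwise fix $B_j\subset\mathcal R_j$ of size $2k$.
>
> For each $i\in\mathcal R_j\setminus B_j$, form (3) from the edges joining $B_j\cup\{i\}$ to $j$. Write it as the image of the unit ball under a matrix with row blocks $X_l$. Let $Z$ have rows $M_{l,S^l}X_l$, for $l\in B_j\cup\{i\}$. Let $P_{ij}$ project onto the top $k$ left singular vectors of $Z$. Discard $j$ if $\sigma_k(Z_{B_j})<t^2$ for some $i$. Summing over the surviving columns, set
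> $$\Gamma=\delta_1^2I+\sum_{j}\sum_{i\in\mathcal R_j\setminus B_j}(I_{B_j\cup\{i\}}-P_{ij}).$$
>
> **Step 3 (stitching).** Do the following separately for each surviving column $j_0$. Let $B=B_{j_0}$, and let $\hat P$ hold the top $k$ left singular vectors of one of its matrices $Z_B$. Call row $i$ *solved* if
> $$\min_{c\in\mathbb R^B}\ \|c\|^2+\|\mathbf e_i-c\|_{\Gamma^{-1}}^2\le t^{-4},$$
> and set $\hat u_i=\hat P^Tc$ for the minimizer.
>
> Then, for $T$ rounds, solve every unsolved vertex that has $2k$ solved neighbors, by least squares on those $2k$ entries. Output $\langle\hat u_i,\hat v_j\rangle$ for all solved pairs.

## 6 Extensions to Outliers and Multi-Task Regression

**Outlier rows.** Suppose each row is kept with probability $\gamma$, independently of everything else, and is otherwise replaced by an arbitrary fixed row. Encode a replaced row by $u_i=0$. The resulting vector is $(\Lambda/\gamma)$-spread. So Theorem 5 applies with $\Lambda/\gamma$ and bounds the error on the kept rows, even when most rows are outliers.

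**Multi-task regression.** The proofs of Theorems 4 and 5 use only that the rows of $S_i$ have norm at most one. They therefore cover regression tasks with parameters $Vu_i$ in a shared subspace. Each task may have its own arbitrary fixed distribution of covariates in the unit ball.

## 7 Conclusions and Future Work

Learning a full weight matrix gives high-precision prediction under any fixed sampling distribution, provided that one factor has independent spread rows. When both factors are slightly random, it gives full recovery on weak expanders of large minimum degree.

Our results do not cover worst-case factors, or sampling that depends on the realized perturbations. We also do not know whether high vertex connectivity can replace conductance in Theorem 9. The exponents in Section 5 are not optimized, and we report no experiments.

## References

[1] S. Wang, T. Zhang, Z. Zhang. Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion. arXiv:1412.7938.

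[2] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[3] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[4] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[5] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. FOCS 2023.

[6] Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward. Completing any low-rank matrix, provably. *JMLR*, 2015.

[7] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. COLT 2018.

[8] S. Bhojanapalli, P. Jain. Universal matrix completion. ICML 2014.

[9] D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

[10] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT 2014.

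[11] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.

[12] E. Hazan, A. Kalai, V. Kanade, C. Mohri, Y. J. Sun. Partial matrix completion. arXiv:2208.12063.

[13] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[14] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

[15] G. Frahm, U. Jaekel. A generalization of Tyler's M-estimators to the case of incomplete data. *Comput. Statist. Data Anal.*, 2010.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[17] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 2008.

[18] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[19] S. Gortler, C. Gotsman, L. Liu, D. Thurston. On affine rigidity. *J. Comput. Geom.*, 2013.

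[20] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.

## Appendix A: Key Lemmas

This appendix uses Assumption B and the parameters of Section 5.2, with $m=|\Omega|$. We write $x\lesssim y$, or $x=O^*(y)$, if $\|x\|\le N^Cy$. Here $C$ is absolute and independent of $C_1,C_2,C_3$.

We use two elementary facts.

- **(F1)** Among at most $n$ independent events, each of probability at most $1/(2n)$, at least $h$ occur with probability at most $2^{-h}$.
- **(F2)** If $X\sim\mathrm{Bin}(q,\beta)$, then $q\Pr(X<2k)\le2kq\,\mathbb E\frac1{1+X}\le2k/\beta$.

**Lemma 10.** *With probability at least $0.99$, all $u_i,v_j$ have norm in $[N^{-2},N^2]$, and every $2k$ rows of $U$ or of $V$ have $\sigma_k\ge N^{-8}$.*

*Proof.* The norm bounds fail with probability at most $2n\kappa/N^2$. Suppose they hold, and let $\rho=N^{-8}$. If $2k$ rows have $\sigma_k<\rho$, then some point of a fixed $(\rho/N^2)$-net of the sphere has inner product at most $2\rho$ in absolute value with each of them. This has probability at most
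$$n^{2k}(3N^2/\rho)^k(2\kappa\rho)^{2k}\le N^{-4}.\qquad∎$$

Deterministic estimates under Assumption B are made on this event.

**Lemma 11.** *Let $\Omega$ have conductance $\epsilon$. After fewer than $\epsilon m$ edges are deleted, some component has volume greater than $m$. Start from it and repeatedly add all vertices with at least $2k$ $\Omega$-neighbors in the current set. Then all vertices are reached within $T-1$ rounds.*

*Proof.* If every component had volume at most $m$, at least $\epsilon m$ edges would join different components.

Let the unreached set have volume $x<m$. It has at least $\epsilon x$ outgoing edges. Vertices with fewer than $2k$ outgoing edges account for at most $2kx/D\le\epsilon x/2$ of them. So each round multiplies $x$ by at most $1-\epsilon/2$. ∎

For the next lemma, fix a set $\mathcal A$ of $a\ge1$ anchors and a family $\mathcal S$ of subsets of $\mathcal A$ of size at most $s$. Fix $r\le n$ with $|\mathcal S|^r\le n^{6k}$. A *system* is a list of at most $n^2$ representations $(j,S,c)$ with
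$$j\notin\mathcal A,\qquad S\in\mathcal S,\qquad\|c\|\le N^{10},\qquad\|V^Tc-v_j\|\le N^{10}\delta_0 .$$
Call $j$ *full* if, for every $r$ of its representations, the set $\{V^Tx_1:x\in\mathcal E\}$ contains the ball of radius $t$ about the origin.

**Lemma 12.**

1. *For every system, every $x\in\mathcal E$ satisfies $\|V^T(x_l-x_1)\|\lesssim\delta_0$.*
2. *With probability at least $1-N^{-2}$, every system has only $O(asL)$ indices that are not full.*

*The same holds with $U$ in place of $V$.*

*Proof.* By construction $\|V^TGV\|\lesssim1$, and $\|x_l-x_1\|_{G^{-1}}\le\delta_0$. Cauchy–Schwarz gives part 1.

For part 2, we first compress $G$. Among the differences $c-c'$, choose a basis of their span with maximum volume. It has at most $a$ elements. By Cramer's rule, every difference is a combination of them with coefficients in $[-1,1]$. Round their coordinates to the nearest multiples of $\delta_0$, obtaining vectors $b$, and let $\tilde G=I+\delta_0^{-2}\sum bb^T$. Rounding moves each vector by at most $\sqrt a\,\delta_0$, so
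$$N^{-C}G\preceq\tilde G\preceq N^CG .$$
Each $b$ has at most $2s$ nonzero coordinates. So $\tilde G$ belongs to a fixed set of $2^{O(asL)}$ matrices.

Condition on $V_{\mathcal A}$. Given $\tilde G$ and $r$ supports, define $\tilde{\mathcal E}$ as in (3). Let $w$ be a unit vector along a shortest axis of the possibly degenerate ellipsoid $\{V^Tx_1:x\in\tilde{\mathcal E}\}$. This vector does not depend on the non-anchor rows of $V$.

Suppose $j$ is not full, as witnessed by $c_1,\dots,c_r$. The ellipsoids $\mathcal E$ and $\tilde{\mathcal E}$ agree up to a factor $N^C$, so the semi-axis along $w$ is $O^*(t)$. Since $\|c_l-c_1\|_{G^{-1}}\le\delta_0$, we have $(c_1,\dots,c_r)\in N^C\tilde{\mathcal E}$. Therefore $|\langle w,v_j\rangle|\lesssim t$.

For fixed $\tilde G$, the probability that this inequality holds for some choice of supports is at most $n^{6k}\kappa N^Ct\le1/(2n)$. These events are independent across $j$. Now apply (F1) and a union bound over $\tilde G$. ∎

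## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 4

Let $\beta=1/(16\Lambda)$. Consider one update $H\to H'$, and omit the row index.

**The determinant.** Put $\Pi=H^{-1/2}S^TQSH^{-1/2}$ and $h=H^{-1/2}S^Tg$. Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=d(K)$. Since $gg^T\preceq Q$, we have $\|h\|\le1$. Thus
$$H^{-1/2}H'H^{-1/2}=I+\beta\Pi-\tfrac12hh^T\succ0 .$$
Its determinant is at least $\frac12\det(I+\beta\Pi)\ge2^{\beta d(K)-1}$.

On the other hand, $Q\preceq I/\theta$ gives $\operatorname{tr}H_{n_1}\le n_2+\beta m/\theta$. Hence $\det H_{n_1}\le(1+\beta m/(n_2\theta))^{n_2}$. Comparing the two bounds proves (1).

**The trace.** Let $\Phi=\operatorname{tr}(V^THV)$, $F=Q^{1/2}SV$ and $A=F^TF$. These depend only on earlier rows, and
$$\Phi'-\Phi=\beta\operatorname{tr}A-\tfrac12\|V^TS^Tg\|^2 .$$

Suppose $u\ne0$, and put $\tau^2=\|SE_i\|^2/(\theta\|u\|^2)$. The vector $z=Q^{1/2}y/\|u\|$ is within distance $\tau$ of $F\bar u$. Let $\omega=\|F^Tz\|$. Then $\|z\|^2\le\omega+\tau\|z\|$, so $\|z\|^2\le2\omega+\tau^2$. If $z\ne0$,
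$$\|V^TS^Tg\|^2=\frac{\omega^2}{\|z\|^2}\ge\frac{\omega^2}{2\omega+\tau^2}\ge\frac\omega2-\frac{\tau^2}4 .$$
The final lower bound also holds if $z=0$. Moreover,
$$\omega\ge\|A\bar u\|-\tau\sqrt{\operatorname{tr}A}\ge\|A\bar u\|-\frac{\operatorname{tr}A}{2\Lambda}-\frac{\Lambda\tau^2}2 .$$
Since $\Lambda\ge1$, we obtain
$$\|V^TS^Tg\|^2\ge\frac{\|A\bar u\|}2-\frac{\operatorname{tr}A}{4\Lambda}-\frac{\Lambda\tau^2}2 .$$
This is trivially true when $u=0$, with $\tau=0$. Taking the expectation over the current row and using the spread condition gives
$$\mathbb E[\Phi'-\Phi\mid\text{earlier rows}]\le-\frac{\operatorname{tr}A}{16\Lambda}+\frac\Lambda4\mathbb E\tau^2 .$$
For $E=0$, this is the supermartingale property.

In general, sum over the rows. Since $\Phi\ge0$ starts at $\|V\|_F^2$,
$$\mathbb E\sum_i\operatorname{tr}A_i\le16\Lambda\|V\|_F^2+4\Lambda^2\sum_i\mathbb E\tau_i^2 .$$
Finally, $y^TQy/\|u\|^2=\|z\|^2\le2\operatorname{tr}A+2\tau^2$, which gives (2). ∎

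### B.2 Proof of Theorem 5

Run Algorithm 1 on all $m+1$ samples, including the test sample. The matrix $H_{i-1}$ does not depend on the samples in row $i$. So the leverage score and leave-one-out prediction of the test sample in this run are exactly those used by the predictor.

The $m+1$ locations are exchangeable. By Lemma 2(1), the abstention probability is at most $2\,\mathbb E\sum_id(K_i)/(m+1)$. By Lemma 2(3), the expected error is at most the left side of (2) divided by $m+1$. Apply Theorem 4 conditionally on the locations and substitute $\theta$. ∎

### B.3 Proof of Corollary 7

Take a compact SVD $RP=U_0\Sigma V_0^T$, and put $V=V_0\Sigma$. If $R_{ll}>0$, row $l$ of $P$ equals $Vu$ with $u=(U_0)_l/R_{ll}$. If $R_{ll}=0$, take $u=0$ and assign the row to $E$. Since $\|(U_0)_l\|^2=\mu_l(RP)$,
$$\mathbb E\,\bar u\bar u^T\succeq\frac{U_0^TU_0}{n_0\max_l\mu_l(RP)}=\frac I\Lambda .$$
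Lemma 3 gives part 1.

For part 2, apply Lemma 1 with $\tau=k/(\epsilon n_0)$, so that $\Lambda=k/\epsilon$ is valid. With probability at least $1-\epsilon$, the test row has weight one. In that case $\|u_i\|\nu\le\sqrt{k/\epsilon}\,\|P\|_F/\sqrt{n_0n_2}$. Rows with $u_i=0$ contribute nothing to the noise term of Theorem 5. Apply that theorem with $\eta=\epsilon^2\delta^2/(16k)$, followed by Markov's inequality. ∎

### B.4 Proof of Theorem 8

We delete edges in several stages, each costing $O(\epsilon_0m)$ in expectation. Note that $n_1,n_2\le m/D$. There are at most $L$ classes on each side and at most $L$ levels in each tree.

**Step 1.** A chunk belongs to a root, or to a child of a node in which its row has more than $\Delta$ entries. So there are at most $Ln_1+2Lm/\Delta$ chunks. The node sizes sum to at most $Ln_2$. By (1),
$$\sum_{\text{chunks}}d(K)\le16\Lambda\big(Ln_1+2Lm/\Delta+2L^2n_2\big)\le80\Lambda Lm/\Delta .$$

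Fix a chunk $J$, and let $\mathcal A$ be the anchor set. The event that $j$ has score above $1/2$ in $(J\cap\mathcal A)\cup\{j\}$ is independent of whether $j$ is an anchor. By Lemma 2(1), it holds for at most $2d(K)$ anchors. So in expectation it holds for at most $2d(K)/\alpha$ elements of $J$. Summing over chunks gives at most $160\epsilon_0m$ edges.

A chunk has more than $s$ anchors with probability at most $\alpha\Delta/s=\epsilon_0$. The anchor columns themselves carry $\alpha m$ edges in expectation.

Condition on $V$, and apply the maximal inequality to the supermartingale of Theorem 4. With probability at least $1-2n/N^2$, we have $\operatorname{tr}(V^THV)\le N^2\|V\|_F^2$ at all nodes and times. By Lemma 2(2) and Cauchy–Schwarz, every recorded $c$ then satisfies
$$\|c\|\le1,\qquad\|V^Tc-v_j\|\le N^4\delta_0 .$$
In particular $c\ne0$, so a class without anchors has no representations.

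The representations of each class form a system. Its at most $n^2$ possible supports are determined by the mask and the anchors. So Lemma 12 applies with $r=2k+1$. Degrees within a class differ by at most a factor two. Hence the columns that are not full carry a number of edges whose bound has expectation $O(\alpha sLm)=O(\epsilon_0m)$.

**Step 2.** Columns with $|\mathcal R_j|\le2k$ account for at most $2kn_2\le\epsilon_0m$ kept edges. For the others, Lemma 12(1) gives
$$Z=U_{B_j\cup\{i\}}\Psi+O^*(\delta_0),\qquad\Psi=V^TX_1 .$$
If $j$ is full, then $\sigma_k(\Psi)\ge t$, and $j$ passes the test by Lemma 10.

For every column that passes, Wedin's perturbation bound [20] shows that $P_{ij}$ is within $O^*(\delta_1)$ of the projector onto the column space of $U_{B_j\cup\{i\}}$. This has two consequences. First,
$$\|\Gamma^{1/2}U\|\lesssim\delta_1 .\tag{4}$$
Second, let $f\in\mathbb R^{n_1}$. The restriction of $f$ to $B_j\cup\{i\}$ is within $O^*(\|f\|_\Gamma)$ of that column space. Putting $w_j=U_{B_j}^+f_{B_j}$ and using Lemma 10, we get
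$$|f_i-\langle u_i,w_j\rangle|\lesssim\|f\|_\Gamma\qquad\text{for all }i\in\mathcal R_j .\tag{5}$$

**Neighboring vectors $w_j$ agree.** For the analysis only, make each row an anchor independently with probability $\alpha$, and delete the edges of anchor rows. Also delete $(i,j)$ if $\mathcal R_j$ has fewer than $2k$ anchors in the class of $i$. By (F2), the latter costs at most $2kLn_2/\alpha\le2\epsilon_0m$ in expectation.

For each remaining edge, choose a set $S$ of $2k$ such anchors and let $c=(U_S^+)^Tu_i$. Then $U^Tc=u_i$ and $\|c\|\le N^{10}$. Apply Lemma 12 to each row class, with $r=2$ and $\mathcal S$ the family of all $2k$-subsets of its anchors. The lemma holds for all systems at once, so the dependence of this system on the data causes no difficulty. Delete the edges of rows that are not full, at cost $O(\epsilon_0m)$. Call the remaining graph $\Omega'$.

By (5), each representation $c$ of row $i$ has $c^Tf=f_i+O^*(\|f\|_\Gamma)$. Hence the matrix $G$ of its class satisfies $\delta_0\|f\|_G\lesssim\|f\|_\Gamma$.

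Let $(i,j),(i,j')\in\Omega'$ with $w_j\neq w_{j'}$. Since $i$ is full, their ellipsoid contains a pair $(x,x')$ with
$$U^Tx=t\,\frac{w_j-w_{j'}}{\|w_j-w_{j'}\|}.$$
On one hand, $|f^T(x-x')|\le\delta_0\|f\|_G\lesssim\|f\|_\Gamma$. On the other hand, (5), Lemma 12(1) and $\delta_0\|w_{j'}\|\lesssim\|f\|_\Gamma$ give
$$f^T(x-x')=t\|w_j-w_{j'}\|+O^*(\|f\|_\Gamma).$$
So $\|w_j-w_{j'}\|\lesssim\|f\|_\Gamma/t$. Summing along a path, the same bound holds for any two columns in one component of $\Omega'$.

**Step 3.** Let $j$ lie in the component of $j_0$, let $i\in\mathcal R_j$, and put $c^*=(U_B^+)^Tu_i$. We have shown that $|f^T(\mathbf e_i-c^*)|\lesssim\|f\|_\Gamma/t$ for every $f$. By duality, $\|\mathbf e_i-c^*\|_{\Gamma^{-1}}\lesssim1/t$. Also $\|c^*\|\lesssim1$, so row $i$ is solved. As $|\mathcal R_j|>2k$, column $j$ is solved in the first round. Thus the whole component is solved.

It remains to bound the errors. Wedin's bound gives $\hat P=U_B\Upsilon+O^*(\delta_1)$ for a $k\times k$ matrix $\Upsilon$ with $\|\Upsilon\|,\|\Upsilon^{-1}\|\lesssim1$. By (4), every row that passes the test has $\|u_i-U^Tc\|\lesssim\delta_1/t^2$. Since $\|c\|\le t^{-2}$,
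$$\hat u_i=\Upsilon^Tu_i+O^*(\delta_0/t^4).$$
By Lemma 10, each least squares round multiplies the distance to the targets $\Upsilon^Tu_i$ and $\Upsilon^{-1}v_j$ by at most $N^C$. For $C_2$ large, all factor errors and entry errors are at most $N^{C(T+1)}\delta_0/t^4\le\delta$.

For $C_3$ large, Markov's inequality bounds the total cost of the deletions strictly below $\epsilon m$ with probability $0.99$. The other failure probabilities sum to less than $0.04$. The components of $\Omega'$ give part 2, and Lemma 11 gives part 3. ∎

### B.5 Proof of Theorem 9

Consider the Jacobian
$$\mathcal J(\dot U,\dot V)=\big(\langle\dot u_i,v_j\rangle+\langle u_i,\dot v_j\rangle\big)_{(i,j)\in\Omega}.$$
It vanishes on the *trivial* pairs $\dot u_i=\Xi u_i$, $\dot v_j=-\Xi^Tv_j$, where $\Xi\in\mathbb R^{k\times k}$.

**Claim.** *With probability at least $0.95$, every pair is within Frobenius distance $\|\mathcal J(\dot U,\dot V)\|/\delta_*$ of a trivial pair.*

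*Proof.* It suffices to show that every unit pair with $\|\mathcal J(\dot U,\dot V)\|\le\delta_*$ is at distance less than one from a trivial pair. Round such a pair to multiples of $\delta_*$. Its residuals remain $O^*(\delta_*)$.

*Anchors.* For each row class $p$ and column class $q$, choose anchors in advance. Take each column of class $q$ with probability $s/2^p$, and each row of class $p$ with probability $s/2^q$. Their number $a_{pq}$ has expectation at most $2sm/2^{p+q}$.

Delete an edge between these classes if an endpoint is one of these anchors or has fewer than $2k$ of them as neighbors. By (F2), the total expected cost is $O(sm/D+kLm/s)=O(\epsilon_0m)$.

For a row $i$, fix a set $S$ of $2k$ anchor neighbors in class $q$, when they exist, and let $\Xi_{iq}=-V_S^+\dot V_S$. For a column $j$, fix a set $B$ of $2k$ anchor neighbors in class $p$, and let $\Theta_{jp}=(U_B^+\dot U_B)^T$. The residuals on the edges to these anchors give
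$$\dot u_i=\Xi_{iq}u_i+O^*(\delta_*),\qquad\dot v_j=-\Theta_{jp}^Tv_j+O^*(\delta_*).$$
Consequently, on the remaining edges and vertices, the three quantities
$$v_j^T(\Xi_{iq}-\Theta_{jp})u_i,\qquad(\Xi_{iq}-\Xi_{iq'})u_i,\qquad(\Theta_{jp}-\Theta_{jp'})^Tv_j\tag{6}$$
are all $O^*(\delta_*)$.

*Exceptional edges.* Call a remaining edge exceptional if $W=\Xi_{iq}-\Theta_{jp}$ satisfies $|v_j^TWu_i|<t^2\|W\|$. Condition on the anchor vectors of the pair $(p,q)$. Fix one of the $2^{O(ka_{pq}L)}$ possible values of $(\dot U,\dot V)$ on these anchors. Then each $W$ is fixed, and each edge is exceptional with probability at most $2\kappa t\le1/(2n^2)$.

These events are independent along a matching. So a matching of $h$ exceptional edges exists with probability at most $2^{-h}$. By a union bound, with probability $1-N^{-3}$ the exceptional edges of every rounded pair are covered by $O(ka_{pq}L)$ vertices.

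*Exceptional vertices.* Call row $i$ exceptional if some $W=\Xi_{iq}-\Xi_{iq'}$ satisfies $\|Wu_i\|<t\|W\|$. Condition on $V$, and fix $\dot V$ on the column anchors chosen for class $p$. Rows of this class are then exceptional independently, each with probability at most $n^2\kappa t\le1/(2n)$. By (F1) and a union bound, with probability $1-N^{-3}$ every rounded pair has $O(kL\sum_qa_{pq})$ exceptional rows in class $p$. Columns are treated symmetrically.

*Conclusion.* Delete the exceptional edges and all edges at exceptional vertices. Uniformly over rounded pairs, their number is
$$O\Big(kL\sum_{p,q}a_{pq}2^{\max(p,q)}\Big).$$
This has expectation $O(kL^3sm/D)=O(\epsilon_0m)$. So, with the claimed probability, fewer than $\epsilon m$ edges are deleted for every rounded pair.

By (6), all the matrices $\Xi_{iq},\Theta_{jp}$ on a remaining component are within $O^*(\delta_*/t^2)$ of a single matrix $\Xi$. Take the large component of Lemma 11 and subtract the corresponding trivial pair. The result is $O^*(\delta_*/t^2)$ on that component, and the residuals are unchanged.

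By Lemma 10, a bound on $2k$ neighbors of a vertex extends to that vertex at the cost of a factor $N^C$. By Lemma 11, the total distance, including the rounding error, is at most $N^{C(T+1)}\delta_*/t^2<1$. This proves the claim. ∎

Now run Algorithm 2 with $\delta=\delta_*^2$, which the degree assumption permits. By the proof of Theorem 8, it returns factors $(\hat U,\hat V)$ within $O^*(\delta_*^2)$ of $(U\Upsilon,V\Upsilon^{-T})$.

Restrict the unknown first factor $U'$ to the affine space $\hat U^T(U'-\hat U)=0$. This space contains
$$U^\natural=U\Upsilon(\hat U^TU\Upsilon)^{-1}\hat U^T\hat U .$$
So it contains an exact factorization of $M$ at distance $O^*(\delta_*^2)$ from $(\hat U,\hat V)$.

The claim transfers to this factorization with a loss of $N^C$. If a direction with $\hat U^T\dot U=0$ is within distance $\rho$ of a trivial pair, then the constraint forces the matrix $\Xi$ of that pair to be $O^*(\rho)$. Hence the restricted Jacobian has least singular value at least $N^{-C}\delta_*$.

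The observations are quadratic in the factors, and their residual vanishes at the exact factorization. So a Gauss–Newton step in the affine space takes an error $e=O^*(\delta_*^2)$ to an error of at most $N^Ce^2/\delta_*$. Initially $N^Ce/\delta_*<1/2$, so the iterates converge quadratically. The two events used hold together with probability at least $0.9$. ∎
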